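# A short proof of *a posteriori* feasibility guarantees for Nash equilibria, without support subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pantazis, Fele and Margellos bounded the probability of constraint violation of every point of a sampled polytope in terms of its number of facets. They thereby certified every Nash equilibrium (NE) of a game with uncertain affine constraints. Their proof rests on a general theorem of the scenario approach about support subsamples. We give a direct proof that selects no subsample and takes no union bound. It uses one elementary inequality, describing the effect of one additional sample, which sums to Pascal's rule. The argument also proves more: the number of facets can be replaced by the dimension, so the certificate is available before any sample is drawn. Two examples illustrate the result.

**Keywords:** Scenario approach, Multi-agent games, Nash equilibria, Feasibility guarantees, Epsilon-nets

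## 1. Introduction

When self-interested agents share a resource, the constraints that couple their decisions are often known only through data. The scenario approach (Calafiore and Campi, 2006) imposes the constraints seen in $N$ independent samples and asks how likely the resulting decision is to violate a new one. A game may have many equilibria, and one seldom knows which will be reached. It is therefore useful to certify all feasible points at once.

Pantazis et al. (2020a, Theorem 6) obtained such a certificate for affine constraints. Their proof has four parts:

- Carathéodory's theorem reduces violation at a point to violation at the vertices, following Grammatico et al. (2016).
- The feasible polytope is recast as the output of a set-valued algorithm.
- Its facets supply a support subsample, that is, a subset of the samples that reproduces the output.
- Theorem 1 of Campi et al. (2018) is invoked. This theorem carries the probabilistic work, by a union bound over all possible support subsamples, as in sample compression (Littlestone and Warmuth, 1986; Floyd and Warmuth, 1995).

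The extension to convex constraints in Pantazis et al. (2020b) follows the same route. Sharper *a posteriori* bounds are now available (Campi and Garatti, 2023; Paccagnan and Tirlea, 2026; Calafiore, 2026), and these too are built on support subsamples.

A second line of work bounds the violation of all feasible points in terms of the dimension $d$. It comprises the $\epsilon$-net theorem (Vapnik and Chervonenkis, 1971; Haussler and Welzl, 1987; Komlós et al., 1992) and its application to linear constraints by de Farias and Van Roy (2004). These bounds are obtained by double sampling, and their constants are too large to yield the theorem of Pantazis et al.

This paper adds the following to these works.

1. We prove the theorem of Pantazis et al. (2020a), for every admissible violation level, without any of the four parts above. The proof uses inclusion–exclusion for two events, a telescoping sum and a geometric series. All it needs to know about facets is that there are at least $d$ of them.
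2. The same proof shows that some feasible point has violation probability above $\eta$ with probability at most $\binom Nd(1-\eta)^{N-d}$. Calafiore and Campi (2006) proved this bound for the single optimizer of a convex program. To our knowledge it is new for the entire feasible polytope.

Two ideas are borrowed. Splitting a convex set by one more hyperplane is Schläfli's method for counting the cells of an arrangement (see Cover, 1965). Expressing powers of a violation probability through additional samples is a familiar device, used for example by Campi and Garatti (2008); see also the moment bounds of Rawal and Zhivotovskiy (2026). Our contribution is the summation that joins these ideas without losing a constant.

Section 2 describes the game. Section 3 states and proves the theorem, Section 4 gives examples and Section 5 concludes. The Appendix treats variants that the proof does not need.

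## 2. Scenario-based games with uncertain affine constraints

### 2.1 The game

Agents $\nu=1,\dots,M$ choose vectors $x^\nu$ to minimize costs $J_\nu(x^\nu,x^{-\nu})$. We write $d$ for the dimension of the joint decision $x=(x^1,\dots,x^M)$. It must lie in a deterministic set $X\subset\mathbb R^d$ and in an uncertain set $X_\delta$, where $\delta\in\Delta$ has an unknown distribution $\mathbb P$. Given independent samples $\delta_1,\dots,\delta_N$ from $\mathbb P$, put
$$
\Pi_N=X\cap X_{\delta_1}\cap\dots\cap X_{\delta_N}.
$$

**Definition 1.** A point $x_{NE}\in\Pi_N$ is a NE of the scenario game if no agent can lower her cost by a unilateral change that keeps the joint decision in $\Pi_N$.

### 2.2 Reduction to feasibility

Every NE lies in $\Pi_N$. A guarantee for all points of $\Pi_N$ thus covers the output of any NE seeking algorithm, and the costs play no further role.

## 3. Probabilistic guarantees for the feasible polytope

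We work under the hypotheses of Pantazis et al. (2020a, Assumption 3).

**Assumption 2.**

1. $X$ is a non-empty compact convex polytope.
2. $\delta=(a,b)$ is a random vector in $\mathbb R^d\times\mathbb R$, and $X_\delta=\{x\in\mathbb R^d: g(x,\delta)\le0\}$ with $g(x,\delta)=a^Tx-b$. We call $a$ the normal of $\delta$.
3. $\Pi_N$ has non-empty interior for every multisample.

**Definition 3.** The probabilities of violation of a point and of the polytope are
$$
V(x)=\mathbb P\{\delta: g(x,\delta)>0\},\qquad \mathbb V(\Pi_N)=\sup_{x\in\Pi_N}V(x).
$$

Let $F_N$ be the number of facets of $\Pi_N$. A $d$-dimensional polytope has at least $d+1$ facets (see Ziegler, 1995), so in particular $F_N\ge d$. Since $X$ may contribute facets, $F_N$ can exceed $N$. No certificate is issued in that case, which we express by setting $\epsilon(k)=1$ for $k>N$ below.

**Theorem 4.** *Let Assumption 2 hold. Fix $\beta\in(0,1)$ and any function $\epsilon:\{0,\dots,N\}\to[0,1]$ with*
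$$
\epsilon(N)=1,\qquad \sum_{k=0}^{N-1}\binom Nk(1-\epsilon(k))^{N-k}=\beta. \tag{1}
$$
*Then*
$$
\mathbb P^N\{\mathbb V(\Pi_N)>\epsilon(F_N)\}\le\beta. \tag{2}
$$
*Moreover, for every integer $k$ with $d\le k\le N$ and every $\eta\in[0,1)$,*
$$
\mathbb P^N\{\mathbb V(\Pi_N)>\eta\}\le\binom Nk(1-\eta)^{N-k}. \tag{3}
$$

Inequality (2) is the theorem of Pantazis et al. Their statement also names an algorithm and a support subsample function, which do not enter its conclusion.

*Proof.* We prove (3) and then deduce (2).

*Step 1: one more sample.* Take $n+m+s$ independent samples and impose on $x\in\mathbb R^d$ the conditions
$$
g(x,\delta)\le0\ \text{ for $n$ of them},\qquad g(x,\delta)>0\ \text{ for $m$ of them},\qquad g(x,\delta)=0\ \text{ for the other $s$},
$$
the roles being assigned in advance. Call this system *regular* if it has a solution and the normals of its $s$ equations are linearly independent. Let $E$ be the event that it is regular, and let $p(n,m,s)$ be its probability. Clearly $p$ is non-increasing in $m$ and vanishes for $s>d$.

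Draw one more sample $\delta$. Let $E_\le$, $E_>$ and $E_=$ be the events that the system is regular after adding, respectively, $g(x,\delta)\le0$, $g(x,\delta)>0$ and $g(x,\delta)=0$. Then
$$
E_\le\cup E_>=E,\qquad E_\le\cap E_>\subseteq E_= .
$$
For the inclusion, let $y$ and $z$ solve the original system with $g(y,\delta)\le0<g(z,\delta)$. The segment $[y,z]$ consists of solutions and contains a zero of $g(\cdot,\delta)$. Also, $z-y$ is orthogonal to the normals of the old equations but not to the new normal, so linear independence is preserved. Inclusion–exclusion now gives
$$
p(n+1,m,s)\le\big[p(n,m,s)-p(n,m+1,s)\big]+p(n,m,s+1). \tag{4}
$$

*Step 2: Pascal's rule.* For $0\le j\le k$ and $r\ge0$ put
$$
G(j,r)=\sum_{m_1,\dots,m_r\ge0}p(j+r,\;m_1+\dots+m_r,\;k-j).
$$
For $r=0$ this means $G(j,0)=p(j,0,k-j)\le1$. For $r\ge1$ the same formula gives $G(-1,r)=0$, because $k+1>d$.

Let $r\ge1$ and apply (4) to each term of $G(j,r)$. The brackets are non-negative, and their sum over $m_r$ telescopes to at most $p(j+r-1,\,m_1+\dots+m_{r-1},\,k-j)$. Hence
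$$
G(j,r)\le G(j,r-1)+G(j-1,r),
$$
and induction on $j+r$ gives $G(j,r)\le\binom{j+r}{j}$.

*Step 3: a geometric series.* Let $\alpha$ be the left-hand side of (3). If $\mathbb V(\Pi_N)>\eta$, some $x\in\Pi_N$ has $V(x)>\eta$. This point violates all of $m$ further samples with probability at least $\eta^m$. Integrating over the first $N$ samples gives $p(N,m,0)\ge\alpha\eta^m$. Therefore
$$
\binom Nk\ \ge\ G(k,N-k)\ \ge\ \alpha\sum_{m_1,\dots,m_{N-k}\ge0}\eta^{m_1+\dots+m_{N-k}}\ =\ \frac{\alpha}{(1-\eta)^{N-k}},
$$
which is (3).

To deduce (2), choose $k\ge d$ at which $\epsilon(k)$ is smallest. Then $\epsilon(F_N)\ge\epsilon(k)$ for every multisample. If $\epsilon(k)=1$, the event in (2) is empty. Otherwise $k<N$, and (3) with $\eta=\epsilon(k)$ bounds its probability by a single term of the sum in (1). ∎

No measurability assumption is needed. By Fatou's lemma $V$ is lower semicontinuous. The regularity events and the events $\{\mathbb V(\Pi_N)>\eta\}$ are thus projections of $\sigma$-compact sets, and so are Borel. The count $F_N$ is a semialgebraic function of the samples. Atoms, repeated samples and degenerate hyperplanes are all allowed, and $\epsilon$ need not be monotone.

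The three steps replace both the proof of Pantazis et al. and the theorem of Campi et al. (2018) on which it rests. The compression route can itself be condensed, as we do in Lemma 6 of the Appendix. If the facet description of polytopes is taken for granted, that version is at least as short as the proof above, so the gain over it is in ingredients rather than lines. The proof of (3) does not ask which samples define $\Pi_N$, does not split into cases by their number, and does not sum over subsets. It does not use items 1 and 3 of Assumption 2 either, beyond measurability.

Since every NE is feasible, we obtain the following certificates. The first is Corollary 7 of Pantazis et al. (2020a), and the second is (3) with $k=d$.

**Corollary 5.** *In the setting of Theorem 4, with probability at least $1-\beta$ every NE of the scenario game satisfies $V(x_{NE})\le\epsilon(F_N)$. If $N>d$, the same holds with $\epsilon(F_N)$ replaced by the deterministic level*
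$$
\epsilon^*=1-\Big(\beta\Big/\tbinom Nd\Big)^{1/(N-d)}. \tag{5}
$$

## 4. Examples

### 4.1 A random 2-dimensional polytope

Take $d=2$, $N=2000$ and $\beta=10^{-6}$, as in Section 4.1 of Pantazis et al. (2020a). The usual way to satisfy (1) is to make every term equal to $\beta/N$. The table compares the resulting levels with (5). The entries are evaluations of the formulas and involve no simulation.

| $F_N$ | 3 | 10 | 20 |
|---|---|---|---|
| $\epsilon(F_N)$ | 0.021 | 0.041 | 0.064 |
| $\epsilon^*$ | 0.014 | 0.014 | 0.014 |

### 4.2 A single uncertain demand

Let $d=1$ and $X=[0,2]$, and let each sample impose $x\ge u$ with $u$ uniform on $[0,1]$. Regularity of the system in Step 1 then depends only on the order of the sampled values, and
$$
p(n,m,0)=\frac{n!\,m!}{(n+m)!},\qquad p(n,m,1)=\frac{n!\,m!}{(n+m+1)!}.
$$
Substitution shows that (4) holds with equality for all $n$, $m$ and $s$.

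## 5. Concluding remarks

The feasibility guarantee of Pantazis et al. follows from the one-sample inequality (4), without any theory of support subsamples. When each scenario contributes one affine inequality, the facets need not be counted at all, since the dimension gives a certificate that is at least as good.

Support subsamples keep two uses that our argument does not replace. They bound the larger quantity $\mathbb P\{\delta:\Pi_N\not\subseteq X_\delta\}$, and they handle scenarios made of arbitrarily many inequalities. We do not know how much (3) can be improved for affine constraints.

## 6. Appendix

Nothing in this section is used in Section 3.

Pantazis et al. (2020a) state their theorem for scalar $g$ but remark that vector-valued affine constraints are also admissible. In that generality no bound in terms of $d$ alone can hold. To see this, let $X$ be a polygon with $q$ vertices, and let each scenario remove each vertex by a fixed shallow cut, independently with probability $1/2$. Every vertex has $V=1/2$, and some vertex survives $N$ samples with probability $1-(1-2^{-N})^q$. This tends to one as $q$ grows.

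For completeness we cover that variant by condensing the compression argument. The idea belongs to Littlestone and Warmuth (1986) and Campi et al. (2018).

**Lemma 6.** *Inequality (2) remains true if each $X_\delta$ is an intersection of $q\ge1$ halfspaces. It also remains true if $F_N$ counts only the facets not contained in the boundary of $X$.*

*Proof.* We use the facet description of polytopes (Schrijver, 1986, Section 8.4). If finitely many linear inequalities describe a full-dimensional polytope, then each facet is defined by one of them, and any subsystem containing a defining inequality for each facet describes the same polytope.

Write $\Pi_I=X\cap\bigcap_{i\in I}X_{\delta_i}$. A facet in the boundary of $X$ is defined by an inequality of $X$. So under either count, $F_N=k<N$ implies $\Pi_I=\Pi_N$ for some $I$ with $|I|\le k$. Adding indices preserves this equality, so we may take $|I|=k$.

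Now fix a set $I$ of size $k$ and condition on its samples. If $\mathbb V(\Pi_I)>\epsilon(k)$, take $x\in\Pi_I$ with $V(x)>\epsilon(k)$. The equality $\Pi_I=\Pi_N$ requires $x$ to satisfy the other $N-k$ samples, which has probability at most $(1-\epsilon(k))^{N-k}$. Summing over $I$ and $k<N$ gives $\beta$. ∎

The proof of Theorem 4 extends in a different direction, to an $\epsilon$-net theorem. Recall that a family of sets has VC dimension at most $k$ if it does not realize all $2^{k+1}$ membership patterns on any $k+1$ points.

**Lemma 7.** *Let $\mathcal C$ be a countable family of measurable subsets of a probability space, with VC dimension at most $k\le N$, and let $\eta\in[0,1)$. The probability that some $C\in\mathcal C$ with $\mathbb P(C)<1-\eta$ contains all of $N$ independent samples is at most $\binom Nk(1-\eta)^{N-k}$.*

*Proof.* Consider the members of $\mathcal C$ that contain $n$ independent samples and omit $m$ others. Let $E$ be the event that these members realize all $2^s$ patterns on $s$ further samples; for $s=0$ this means that such a member exists. Let $p(n,m,s)$ be the probability of $E$. It is non-increasing in $m$ and vanishes for $s>k$.

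Define $E_\le$, $E_>$ and $E_=$ by adding one more sample to the first, second and third group respectively. Then $E_\le\cup E_>\subseteq E$ and $E_\le\cap E_>=E_=$, so (4) holds. Step 2 is unchanged, and Step 3 applies with the set $C$ in place of the point $x$. ∎

The splitting in this proof is that of the Sauer–Shelah lemma (Sauer, 1972; Pajor, 1985). Probabilities of shattering fresh samples were used for active learning by Hanneke (2012), and weighted counts of shattered sets appear in Hanneke and Shaeiri (2026).
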